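# The Metric m-Cost ATSP: A Constant Factor for Ordered and Two-Speed Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Helmberg's m-Cost ATSP each of $m$ machines has its own asymmetric arc costs, and $n$ jobs are to be split into one dicycle per machine at minimum total cost. We determine, up to a constant factor, the worst-case quality of his $v0$-cut relaxation on metric instances (nonnegative costs, no idle costs, and the triangle inequality on every machine, including through its depot). Let $w$ be the largest number of machines whose job-to-job costs are pairwise incomparable. The worst integrality gap is $\Theta(\min\{w,\log n\})$, and a schedule within this factor can be computed in deterministic polynomial time. In particular, there is a constant-factor approximation for any number of machines that can be ranked by cost, with arbitrary depots. This was known for symmetric costs and for identical job-to-job costs. We also obtain a constant factor when every machine has a setup speed and an independent processing speed, although $w$ is then unbounded. With two kinds of setups, each with its own speed, the gap is logarithmic again. Unless P = NP, no polynomial algorithm has a guarantee sublinear in $w$.

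## 1 Introduction

A plant has several machines and a list of jobs. Before a machine starts a job it has to be set up, and the time this takes depends on the previous job. Changing from one job to another may be quick while the reverse change is slow. Some machines run faster than others, some are quicker to set up, and each has its own initial state. Which machine should do which jobs, and in what order?

Helmberg [9] met this question in the printing of gift wrap. He observed that the usual reduction to a single asymmetric traveling salesman problem (ATSP) breaks down when the machines differ, and introduced the m-Cost ATSP, which minimizes the total cost over all machines. His relaxation has one circulation per machine, tied to the machine's depot by the *$v0$-cut inequalities*. On a two-machine makespan variant it was accurate to about 0.2%. We ask which differences between machines this relaxation, or any efficient method, can cope with when the number of machines grows.

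Assume the triangle inequality. For one machine, Svensson, Tarnawski and Végh [14] proved that the integrality gap is constant; see also Traub and Vygen [15]. For machines that differ only in their depots, Friggstad [3] gave an $O(\log n)$-approximation, and Christalla and Traub [1] recently obtained a constant. For *symmetric* costs that are monotone in the machine index, Rathinam, Ravi, Bae and Sundar [13] gave a primal-dual 2-approximation. For arbitrary machines, threshold rounding and [14] give the factor $O(m)$. Greedy covering gives $O(\log n)$ when combined with the recent work of Zhao and Xiao [17] on directed orienteering. To the best of our knowledge nothing better than $O(\min\{m,\log n\})$ was known for asymmetric costs, even when the job-to-job costs of the machines differ only by a speed factor.

Our main result is that the $v0$-cut relaxation of a metric instance can be rounded within an absolute constant, for any number of machines and arbitrary depots, in two cases:

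- The machines are *ordered*: of any two, one is at least as cheap as the other on all arcs between jobs.
- The machines have *two speeds*: an arc from job $i$ to job $j$ costs $a_k s(i,j)+b_k p_j$ on machine $k$, with no relation between $a_k$ and $b_k$. This case seems to be new even for symmetric setups.

If the machines split into $w$ such families, the factor is $O(\min\{w,\log n\})$. We prove a matching lower bound on the gap, which already holds for costs $a_k s'(i,j)+b_k s''(i,j)$ with two symmetric metrics $s',s''$. Our constants are large and have not been optimized. All results concern the total cost, not the makespan.

The main difficulty is the following. Rounding an asymmetric circulation joins jobs into components over which one has little control. A component may then contain arcs that were paid for at the rate of a cheap machine, but only the depot of an expensive one. We first open a sample of machines, in the spirit of sample-and-augment algorithms [6]. We then order the jobs by the median machine that serves them fractionally. In this order it suffices to connect every job to a *larger* one, which is a problem with a single cost function. The jobs for which the sample fails are left with a fractional solution of at most half the cost.

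Section 2 fixes the notation. Section 3 turns a solution of the relaxation into a fractional cover by dicycles, using [17]. Section 4 solves the problem of connecting nodes to larger ones. Sections 5 and 6 treat ordered and two-speed machines. Section 7 contains the main theorem and the lower bounds.

## 2 Notation and Problem Formulation

For a node set $S$ of a digraph, $\delta^+(S)$ and $\delta^-(S)$ are the sets of arcs leaving and entering $S$. A *circulation* is a nonnegative arc vector $x$ with $x(\delta^+(v))=x(\delta^-(v))$ at every node. Its cost is $c(x)=\sum_a c_ax_a$. A multiset of arcs is *Eulerian* if its incidence vector is a circulation; it need not be connected. A *metric* is a nonnegative, possibly asymmetric function with $c(i,i)=0$ and $c(i,j)\le c(i,h)+c(h,j)$. All data are rational.

Let $J=\{1,\dots,n\}$ be the jobs and $M=\{1,\dots,m\}$ the machines. Machine $k$ has a complete digraph $D_k$ on $J\cup\{0\}$ with costs $c_k(i,j)$, and an idle loop at its depot $0$. A *schedule* consists of one dicycle through $0$ in each $D_k$, possibly the loop, such that every job lies on exactly one of them. The m-Cost ATSP asks for a schedule of minimum total cost, denoted by OPT. The *$v0$-cut relaxation* [9] minimizes $\sum c_k(i,j)x_{ijk}$ over all $x\ge0$ with

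$$
\begin{aligned}
x_{00k}+x(\delta_k^+(0))&=1 && k\in M, &&(1)\\
\textstyle\sum_{k\in M}x(\delta_k^+(j))&=1 && j\in J, &&(2)\\
x(\delta_k^-(j))&=x(\delta_k^+(j)) && j\in J,\ k\in M, &&(3)\\
x(\delta_k^+(S))&\ge x(\delta_k^+(v)) && k\in M,\ v\in S\subseteq J. &&(4)
\end{aligned}
$$

It can be solved in polynomial time. We denote its value by LP.

**Throughout, instances are metric:** each $c_k$ is a metric on $J\cup\{0\}$, and the idle loops cost nothing. A closed walk can therefore be shortcut to any subset of its nodes without increasing its cost. A fixed charge for using a machine may be added to the arcs leaving its depot. The triangle inequality through $0$ is a real restriction. Without it, the model contains the problem of covering by paths with prescribed ends, for which no approximation ratio is possible unless P = NP [3, 1].

**Definition 2.1** A set $M'\subseteq M$ is an *ordered family* if its machines can be numbered so that $c_k(i,j)$ is nonincreasing in $k$ for all $i,j\in J$.

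It is a *two-speed family* if $c_k(i,j)=s_k(i,j)+p_{jk}$ for all $k\in M'$ and $i\ne j$, where

- each $s_k$ is a metric on $J\cup\{0\}$, and $s_k=a_ks$ on $J\times J$ for a common metric $s$ and numbers $a_k>0$;
- $p_{0k}=0$ and $p_{jk}\ge0$, and the machines can be numbered so that $p_{jk}$ is nonincreasing in $k$ for all $j\in J$.

The last condition holds in particular for $p_{jk}=b_kp_j$. Neither definition compares the depot arcs of different machines. Two machines are *incomparable* if they do not form an ordered family. The *width* of an instance is the largest number of pairwise incomparable machines.

We need two known results. The first is the splitting-off theorem for Eulerian digraphs, applied after scaling to integers.

**Theorem 2.2** (Frank [2], Jackson [10]) *Let $x$ be a circulation in a digraph with costs $c\ge0$, and let $R$ be a set of nodes. There is a circulation on $R$ whose cost under shortest-path distances is at most $c(x)$, in which no degree is larger than in $x$, and in which no minimum cut between two nodes of $R$ is smaller than in $x$.*

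**Theorem 2.3** (Traub and Vygen [15]) *Let $c\ge0$, and let $x$ be a circulation with $x(\delta^+(Y))\ge1$ for every set $Y$ that separates two nodes of $R$. A closed walk through $R$ of cost at most $\rho\,c(x)$, where $\rho=23$, can be found in polynomial time.*

In [15], $R$ is the set of all nodes. The form above follows by Theorem 2.2. Better constants are given in [16, 8].

## 3 The One-Machine Subproblem

A *fractional cover* of $U\subseteq J$ is a list of dicycles $T$, each through $0$ in some $D_{k_T}$, with weights $\lambda_T\ge0$ such that $\sum_{T\ni v}\lambda_T\ge1$ for all $v\in U$. Its *value* is $\sum_T\lambda_Tc_{k_T}(T)$. We obtain one, machine by machine, from the following result.

**Theorem 3.1** (Zhao and Xiao [17, Lemma 9]) *There is an absolute constant $\kappa$ with the following property. Let $c$ be a metric on $V$, let $r\in V$, and suppose $c(r,v)+c(v,r)\le B$ for all $v$. Let $x$ be a circulation with $c(x)\le B$ and all out-degrees at most 1. Let $y_v\in[0,1]$ satisfy $x(\delta^-(S))\ge y_v$ whenever $v\in S\subseteq V\setminus\{r\}$. Then one can construct in deterministic polynomial time a nonempty list of closed walks through $r$, of average cost at most $\kappa B$, such that each $v\ne r$ lies on at least a fraction $\min\{1,2y_v\}$ of them.*

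A machine that is used to a small extent may have a fractional cost far below the cost of one round trip. We take copies of it to meet the hypothesis on $B$.

**Lemma 3.2** *A fractional cover of $J$ of value at most $\kappa\cdot\mathrm{LP}$ can be computed in polynomial time.*

**Proof.** Take an optimal solution of the relaxation and put $y_{vk}=x(\delta_k^+(v))$. Fix $k$, let $C_k$ be the cost incurred on machine $k$, and let $J_k=\{v:y_{vk}\ge 1/(2m)\}$.

By Theorem 2.2 there is a circulation $x^k$ on $J_k\cup\{0\}$ of cost at most $C_k$, with out-degrees at most 1, in which every cut between $0$ and $v\in J_k$ has value at least $y_{vk}$. We find one by linear programming. It supports a flow of value $y_{vk}$ in either direction between $0$ and $v$. Hence $c_k(0,v)+c_k(v,0)\le 4mC_k=:B$.

Take $8m$ disjoint copies of $J_k\cup\{0\}$. Inside a copy use the metric $c_k$. From $u$ in one copy to $v$ in another use the distance $c_k(u,0)+c_k(0,v)$. Let $r$ be one of the copies of $0$. Put $x^k/2$ on every copy, and add weight $1/2$ on a dicycle through all copies of $0$.

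This circulation costs at most $B$ and has out-degrees at most 1. It satisfies the cut condition with demand $y_{vk}/2$ at the copies of $v$ and demand $0$ at the copies of $0$. Indeed, a set containing a copy of $v$ but not $r$ either misses the depot of that copy, or is entered by the added dicycle.

Apply Theorem 3.1. Each walk on the list splits, at no extra cost, into one closed walk through $0$ per copy. Shortcut these to dicycles of $D_k$, and give each the weight $2/(8m\ell)$, where $\ell$ is the length of the list. Their value is at most $2\kappa B/(8m)=\kappa C_k$, and they cover each $v\in J_k$ with weight at least $2y_{vk}$. By (2), $\sum_{k:v\in J_k}y_{vk}\ge1/2$ for every job $v$. So the union over all $k$ is a fractional cover. ■

## 4 Ascending Eulerian Subgraphs

In this section $V$ is a linearly ordered node set, $c\ge0$ is an arbitrary cost function on the complete digraph on $V$, and $N\subseteq V$ is a set of *terminals*. An Eulerian multiset $F$ is *ascending* if every terminal has a larger node in its connected component of $(V,F)$. Put

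$$\mathcal S_N=\{S\subseteq V: S\neq\emptyset,\ \max S\in N\},$$

$$\varphi(N)=\min\{c(x): x\text{ a circulation},\ x(\delta^+(S))\ge1\text{ for all }S\in\mathcal S_N\}.$$

The constraints can be separated by one minimum cut computation per terminal.

**Theorem 4.1** *If this linear program is feasible, an ascending Eulerian multiset of cost at most $\alpha\,\varphi(N)$, where $\alpha=20\rho+4$, can be found in polynomial time.*

If all non-terminals are larger than all terminals, this is the multi-depot problem of [1]. For the general case we use the strongly laminar duals of [15]. As in the reduction to irreducible instances in [14], we pay for a partial solution by a decrease of the LP value.

For a circulation $x$ write $f(S)=x(\delta^+(S))$, and let $x(A:B)$ be the total weight of the arcs between $A$ and $B$ in both directions. Since $f(S)=\frac12x(S:V\setminus S)$, we have

$$
\begin{aligned}
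f(A\cap B)+f(A\cup B)&\le f(A)+f(B),\\
f(A\setminus B)+f(B\setminus A)&\le f(A)+f(B),
\end{aligned}\tag{5}
$$

$$f(A)+f(B)=f(A\cup B)+x(A:B)\quad\text{for disjoint }A,B.\tag{6}$$

If $x$ is supported in a digraph $G$ and $S'$ is a strong component of the induced subgraph $G[S]$, then

$$f(S')\le f(S),\tag{7}$$

because a dicycle of $G$ that leaves $S'$ must leave $S$ before it returns to $S'$.

From now on $N\ne\emptyset$, $x$ is an optimal solution for $\varphi(N)$, and $G$ is the digraph on $V$ formed by its support.

**Lemma 4.2** *One can compute in polynomial time a laminar family $\mathcal L\subseteq\mathcal S_N$ and weights $z_L>0$ such that $f(L)=1$ and $G[L]$ is strongly connected for all $L\in\mathcal L$, and*

$$c(x')=\sum_{L\in\mathcal L}z_L\,x'(\delta^+(L))\quad\text{for every circulation }x'\text{ in }G.\tag{8}$$

**Proof.** Restrict the linear program to $G$. After eliminating the node potentials, its dual maximizes $\sum_{S\in\mathcal S_N}z_S$ over all $z\ge0$ with

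$$\sum_S z_S\,x'(\delta^+(S))\le c(x')\quad\text{for every circulation }x'\text{ in }G.\tag{9}$$

Let $g(S)=|S|(2|V|-|S|)$, which is strictly increasing and strictly concave in $|S|$. Among the optimal $z$ choose one that minimizes $\sum z_Sg(S)$, and let $\mathcal L$ be its support.

By complementary slackness, $f(L)=1$ on $\mathcal L$, and (9) is tight for $x$. For any circulation $x'$ in $G$ and small $\varepsilon>0$, the vector $x-\varepsilon x'$ is a circulation in $G$. Applying (9) to both $x'$ and $x-\varepsilon x'$ gives (8).

Suppose that $A,B\in\mathcal L$ intersect and neither contains the other, with $\max A\ge\max B$. If $\max B\in A$, then $A\cap B$ and $A\cup B$ belong to $\mathcal S_N$. Otherwise $A\setminus B$ and $B\setminus A$ do. Move some weight from $A$ and $B$ to this pair. By (5), which holds for every circulation, (9) is preserved. The objective is unchanged and $\sum z_Sg(S)$ decreases, a contradiction. So $\mathcal L$ is laminar.

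If $G[L]$ were not strongly connected, we could move $z_L$ to the strong component containing $\max L$. By (7) this gives the same contradiction.

To compute $z$, replace the dual objective by $\sum z_S(1-\varepsilon g(S))$. Basic solutions have polynomial encoding length, so an $\varepsilon>0$ of polynomial encoding length suffices. The primal constraints become $x(\delta^+(S))+\varepsilon g(S)\ge1$. Since $g(S)=|S||V\setminus S|+|V||S|$, they can still be separated by minimum cuts. The ellipsoid method then yields an optimal dual solution of polynomial support [5]. ■

Call $S\subseteq V$ *weak* if it contains a terminal, $\mathcal L\cup\{S\}$ is laminar, and $f(S)<1/4$. The largest node of a weak set is not a terminal, because $f(S)<1$. Write $\mathcal L_S=\{L\in\mathcal L:L\subseteq S\}$.

**Lemma 4.3** *One can find in polynomial time a weak set $S$ such that*

*(a) $G[S]$ is strongly connected, and*

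*(b) $x(Y:S\setminus Y)\ge1/4$ whenever $Y\subseteq S$ and both $Y$ and $S\setminus Y$ contain a terminal.*

**Proof.** The set $V$ is weak, and both conditions can be tested in polynomial time. It therefore suffices to construct a smaller weak set from any weak set $S$ that violates one of them.

If (a) fails, take a strong component of $G[S]$ that contains a terminal. It splits no member of $\mathcal L_S$, since these are strongly connected. By (7) it is weak.

Now let $Y$ violate (b). Let $X$ be an inclusion-minimal member of $\mathcal L_S\cup\{S\}$ with terminals both inside and outside $Y$. By (6),

$$f(X\cap Y)+f(X\setminus Y)<f(X)+1/4.$$

One of the two parts, call it $W$, has $f(W)<1/4$. For $X=S$ this follows from $f(S)<1/4$. For $X\in\mathcal L$, the part containing $\max X$ belongs to $\mathcal S_N$ and has value at least $1=f(X)$, so we take the other part.

The maximal members of $\mathcal L$ properly contained in $X$ are pairwise disjoint. For each such $L$ in turn, replace $W$ by $W\cup L$ if $\max L\in W$, and by $W\setminus L$ otherwise. In the first case $f(W\cap L)\ge1=f(L)$, and in the second $f(L\setminus W)\ge1=f(L)$. So by (5), $f(W)$ does not increase.

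By the minimality of $X$, all terminals of such an $L$, including $\max L$, lie on the same side of $Y$. Hence the set of terminals in $W$ does not change. In the end $\mathcal L\cup\{W\}$ is laminar, $W$ contains a terminal, and $W$ misses a terminal of $S$. Thus $W$ is a smaller weak set. ■

**Lemma 4.4** *Let $S$ be as in Lemma 4.3, let $q=\max S$, and let $Z=\sum_{L\in\mathcal L_S}z_L$.*

*(a) A closed walk through $q$ and all terminals of $S$, of cost at most $(10\rho+2)Z$, can be found in polynomial time.*

*(b) $\varphi(N\setminus S)\le\varphi(N)-Z/2$.*

**Proof.** Call a path *nice* if, for every $L\in\mathcal L_S$, its nodes in $L$ are consecutive. Any two nodes of $S$ are joined by a nice path in $G[S]$, as in [15]. To find one, start with any path and go through the sets $L$ from large to small. Each time, replace the part between the first and the last node in $L$ by a path in $G[L]$.

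Decompose $x$ into weighted dicycles. A *passage* is a maximal subpath inside $S$, possibly a single node, of a dicycle that is not contained in $S$. The passages have total weight $f(S)<1/4$. Note also that no arc inside $S$ crosses a member of $\mathcal L\setminus\mathcal L_S$.

(a) Restrict $x$ to the arcs inside $S$, and close every passage by a nice path from its last node to its first. This gives a circulation $\tilde x$ in $G[S]$ with $\tilde x(\delta^+(L))\le5/4$ for $L\in\mathcal L_S$. By (8), $c(\tilde x)\le5Z/4$.

By Lemma 4.3(b), $\tilde x(\delta^+(Y))\ge1/8$ for every $Y$ that separates two terminals of $S$. Theorem 2.3, applied to $8\tilde x$, gives a closed walk through these terminals of cost at most $10\rho Z$. Add nice paths from one terminal to $q$ and back. By (8) they cost at most $2Z$ together.

(b) Delete the dicycles contained in $S$. Replace every passage, say from $u$ to $v$, by a nice path from $u$ to $q$ followed by a nice path from $q$ to $v$. The resulting circulation $x'$ in $G$ differs from $x$ only on arcs inside $S$. A new passage visits each $L\in\mathcal L_S$ in at most two intervals, so $x'(\delta^+(L))\le1/2$. By (8), $c(x')\le c(x)-Z/2$.

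It remains to check that $x'$ is feasible for $N\setminus S$. Let $\max W\in N\setminus S$. Put $W'=W\cup S$ if $q\in W$, and $W'=W\setminus S$ otherwise. Since $q=\max S$, in both cases $\max W'=\max W$. Hence $x'(\delta^+(W'))=f(W')\ge1$.

Every new passage visits $q$. Therefore moving all of $S$ to the side of $q$ does not increase the number of times that any of our closed walks crosses the cut. Thus $x'(\delta^+(W))\ge x'(\delta^+(W'))\ge1$. ■

**Proof of Theorem 4.1.** Add the walk of Lemma 4.4(a) to $F$. It connects each terminal of $S$ to the larger node $q$, and it costs at most $(20\rho+4)(\varphi(N)-\varphi(N\setminus S))$. Replace $N$ by $N\setminus S$, solve the linear program again, and repeat until no terminal is left. The costs telescope to at most $\alpha\,\varphi(N)$. ■

## 5 Ordered Machines

We begin with a framework that is also used in Section 6. Each machine $k$ of a family has a *setup metric* $s_k$ and an integer *level* $t(k)$, and is *eligible* for certain jobs. For an ordered family, numbered as in Definition 2.1, we take $s_k=c_k$ and $t(k)=k$, and every machine is eligible for every job.

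For each machine we maintain a closed walk $H_k$ through $0$, initially trivial. A job is *served* if it lies on $H_k$ for an eligible machine $k$. A *route* $T$ consists of

- a machine $k_T$,
- a closed walk in $D_{k_T}$ that shares a node with $H_{k_T}$, and
- a set $J_T$ of jobs on this walk for which $k_T$ is eligible.

Its level is $t(T)=t(k_T)$, and $s(T)$ is the cost of its walk under $s_{k_T}$. To *buy* $T$ is to splice its walk into $H_{k_T}$. This serves $J_T$ at setup cost $s(T)$. Routes remain routes when the walks $H_k$ grow.

A *route cover* of $U\subseteq J$ is a weighted list of routes with $\sum_{T:v\in J_T}\lambda_T\ge1$ for all $v\in U$. Its value is $\Lambda=\sum\lambda_Ts(T)$. We always remove the jobs outside $U$ from the sets $J_T$.

A *$\gamma$-round* is a polynomial procedure that takes a route cover of $U$ of value $\Lambda$ and extends the walks at setup cost at most $\gamma\Lambda$. It returns a set $U'\subseteq U$ such that $U\setminus U'$ is served. It also returns a route cover of $U'$ of value at most $\Lambda/2$, with no more routes than before.

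**Lemma 5.1** *Given a $\gamma$-round and a route cover of $U$ of value $\Lambda$, all of $U$ can be served at setup cost at most $(2\gamma+1)\Lambda$, using logarithmically many rounds.*

**Proof.** Let the cover have $\mu$ routes. Perform $\lceil\log_2\mu\rceil$ rounds, at total cost at most $2\gamma\Lambda$. The remaining cover has value at most $\Lambda/\mu$, and each remaining job belongs to a route of weight at least $1/\mu$. Buying all these routes costs at most $\Lambda$. ■

In the rounds below, weights are only multiplied by 4 and the walks of routes are only shortcut. So the whole process takes polynomial time.

Fix a route cover of $U$. The *median level* $\tau(v)$ of $v\in U$ is the least $t$ such that the routes with $v\in J_T$ and $t(T)\le t$ have total weight at least $1/2$. Then

$$\sum_{T:\,v\in J_T,\ t(T)\le\tau(v)}\lambda_T\ge\frac12,\qquad \sum_{T:\,v\in J_T,\ t(T)\ge\tau(v)}\lambda_T\ge\frac12.\tag{10}$$

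We use the second half of the weight to open machines, and the first half to reach them.

Given a set $\mathcal B$ of routes, call $u\in U$ an *anchor* if $u\in J_T$ for some $T\in\mathcal B$ with $t(T)\ge\tau(u)$. Once $\mathcal B$ is bought, an anchor $u$ lies on the walk of an eligible machine of level at least $\tau(u)$. We fix one such machine and call it $k(u)$.

Some jobs of each route will be designated as its *leaders*. A route is *good* if all its leaders are anchors, and *bad* otherwise.

**Lemma 5.2** *If every route has at most six leaders, one can find in deterministic polynomial time a set $\mathcal B$ with*

$$\sum_{T\in\mathcal B}s(T)\le16\Lambda,\qquad\sum_{T\text{ bad}}\lambda_Ts(T)\le\Lambda/16.$$

**Proof.** Put each $T$ into $\mathcal B$ independently with probability $\min\{1,12\lambda_T\}$. By (10), a job fails to be an anchor with probability at most $e^{-6}$. Let $\nu_T$ be the number of leaders of $T$ that are not anchors, and put

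$$\Phi=\sum_{T\in\mathcal B}s(T)+256\sum_T\nu_T\lambda_Ts(T).$$

The expectation of $\Phi$ is at most $(12+1536e^{-6})\Lambda\le16\Lambda$. Its conditional expectations are sums of explicit products. Deciding on the routes one at a time therefore gives a set with $\Phi\le16\Lambda$, which implies both bounds. ■

**Lemma 5.3** *An ordered family has a $(16+4\alpha)$-round.*

**Proof.** Order $U$ by nondecreasing $\tau$, breaking ties arbitrarily. For each route put

$$E_T=\{v\in J_T:\tau(v)\ge t(T)\}.$$

If $E_T\ne\emptyset$, its largest job is the only leader of $T$. Otherwise $T$ has no leader. Buy the set $\mathcal B$ of Lemma 5.2.

Let $N$ be the set of non-anchors $v$ for which the good routes with $v\in E_T$ have total weight at least $1/4$. Let $V$ consist of $N$ and the anchors. On $V$ define

$$\hat c(i,j)=c_{\max\{\tau(i),\tau(j)\}}(i,j).$$

For each good route $T$, shortcut its walk to a dicycle $Q_T$ on $E_T\cap V$. (It has no arcs if this set has fewer than two nodes.) All nodes of $Q_T$ have median level at least $k_T$, so $\hat c(Q_T)\le c_{k_T}(Q_T)\le s(T)$. Let $x$ be the sum of these dicycles with weights $4\lambda_T$. Then $\hat c(x)\le4\Lambda$.

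Let $S\subseteq V$ with $v=\max S\in N$. If $T$ is good and $v\in E_T$, the leader of $T$ is an anchor and hence differs from $v$. It is therefore larger than $v$ and lies in $V\setminus S$. So $Q_T$ leaves $S$, and $x(\delta^+(S))\ge1$ by the definition of $N$.

Theorem 4.1 gives an ascending Eulerian multiset $F$ with $\hat c(F)\le4\alpha\Lambda$. The largest node $u$ of a component of $(V,F)$ is not in $N$, so it is an anchor. For every node $i$ of the component, $k(u)\ge\tau(u)\ge\tau(i)$. Hence $c_{k(u)}\le\hat c$ on all its arcs. Splice an Euler tour of the component into $H_{k(u)}$ at $u$. Doing this for all components serves $V$ at cost at most $4\alpha\Lambda$.

Let $U'=U\setminus V$. By (10), every job of $U'$ belongs to bad routes of total weight at least $1/4$. The bad routes with weights $4\lambda_T$ thus form a route cover of $U'$ of value at most $\Lambda/4$. ■

**Theorem 5.4** *Given a fractional cover of $U$ of value $\Lambda$ on an ordered family, one can compute in polynomial time a schedule of $U$ on this family of cost at most $(33+8\alpha)\Lambda$.*

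**Proof.** The fractional cover is a route cover. Apply Lemmas 5.1 and 5.3. Assign each job of $U$ to one machine that serves it, and shortcut each $H_k$ to $0$ and its assigned jobs. ■

## 6 Machines with Two Speeds

A machine that is quick to set up may be slow to run, so there are now two orders to respect. We express the processing times by eligibility and the setup times by levels.

Number the machines of a two-speed family so that $p_{jk}$ is nonincreasing in $k$. Suppose that each job $v$ has a threshold $\theta(v)$, and that machine $k$ is eligible for $v$ exactly if $k\ge\theta(v)$. Define the level $t(k)$ by

$$2^{-t(k)-1}<a_k\le2^{-t(k)},$$

and put $d_\ell=2^{-\ell}s$. A machine of level at least $\ell$ has $s_k\le d_\ell$ on the arcs between jobs. If $Q$ arises by shortcutting the walk of a route $T$ to a set of jobs, then

$$d_\ell(Q)\le2^{\,t(T)-\ell+1}s(T).\tag{11}$$

**Lemma 6.1** *For any thresholds $\theta$, a two-speed family has a $(16+16\alpha)$-round.*

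**Proof.** This time order $U$ by nondecreasing $\theta$. A machine that is eligible for a job is then eligible for all smaller jobs.

For a route $T$ of level $t$, split the jobs $v\in J_T$ with $\tau(v)\ge t$ into five *near parts* and one *far part*:

$$E_T^\ell=\{v\in J_T:\tau(v)=\ell\}\quad(t\le\ell\le t+4),\qquad E_T^\infty=\{v\in J_T:\tau(v)\ge t+5\}.$$

The leaders of $T$ are the largest jobs of its nonempty parts. Buy the set $\mathcal B$ of Lemma 5.2.

*Near parts.* Consider each value $\ell$ taken by $\tau$. Let $N_\ell$ be the set of non-anchors $v$ with $\tau(v)=\ell$ that lie in near parts of good routes of total weight at least $1/4$. Let $V_\ell$ consist of $N_\ell$ and the anchors of median level $\ell$.

For each good $T$ with $t(T)\le\ell\le t(T)+4$, shortcut its walk to a dicycle on $E_T^\ell\cap V_\ell$. Let $x^\ell$ be the sum of these dicycles with weights $4\lambda_T$. If such a dicycle contains $v\in N_\ell$, it also contains a larger node, namely the leader of $E_T^\ell$. As in Lemma 5.3, $x^\ell$ is therefore feasible for the linear program of Section 4 on $V_\ell$ with terminals $N_\ell$. By (11),

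$$\sum_\ell d_\ell(x^\ell)\le4\Big(2+1+\tfrac12+\tfrac14+\tfrac18\Big)\Lambda\le16\Lambda.$$

Apply Theorem 4.1 to each $V_\ell$ with costs $d_\ell$. The largest node $u$ of a resulting component is an anchor. Machine $k(u)$ is eligible for $u$, and hence for the whole component. Its level is at least $\ell$, so it can traverse the component at no more than its $d_\ell$-cost. Splicing in the components serves all sets $V_\ell$ at setup cost at most $16\alpha\Lambda$.

*Far parts.* Let $T$ be good with $E_T^\infty\ne\emptyset$, and let $u$ be the leader of this part. Shortcut the walk of $T$ to $E_T^\infty$ and hand it to machine $k(u)$. The new walk shares $u$ with $H_{k(u)}$, and $k(u)$ is eligible for all its jobs. So it defines a route $T'$ with $J_{T'}=E_T^\infty$. Its level is at least $\tau(u)\ge t(T)+5$, and (11) gives $s(T')\le s(T)/16$.

*The new cover.* Let $U'=U\setminus\bigcup_\ell V_\ell$. Give weight $4\lambda_T$ to every bad route $T$ and to every new route $T'$, and discard the good routes. The number of routes does not grow.

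For $v\in U'$, the old routes of level at most $\tau(v)$ containing $v$ have weight at least $1/2$. Less than $1/4$ of this belongs to good routes that have $v$ in a near part. The rest belongs to bad routes, or to good routes that have $v$ in the far part. So we have a route cover of $U'$. Its value is at most $4(\Lambda/16+\Lambda/16)=\Lambda/2$. ■

**Theorem 6.2** *Given a fractional cover of $U$ of value $\Lambda$ on a two-speed family, one can compute in polynomial time a schedule of $U$ on this family of cost at most $(66+64\alpha)\Lambda$.*

**Proof.** Write $\Lambda=\Lambda_s+\Lambda_p$ for the contributions of setup and processing times. For $v\in U$, let $\theta(v)$ be the largest $k$ such that the dicycles through $v$ on machines numbered at least $k$ have weight at least $1/2$. This is a filtering step in the sense of Lin and Vitter [11].

The dicycles through $v$ on machines numbered at most $\theta(v)$ also have weight at least $1/2$. Hence every machine $k$ eligible for $v$ satisfies

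$$p_{vk}\le p_{v\theta(v)}\le2\sum_{T\ni v}\lambda_T\,p_{vk_T}.$$

So any assignment of $U$ to eligible machines has total processing time at most $2\Lambda_p$.

Let $J_T$ be the set of jobs of $U$ on $T$ for which $k_T$ is eligible, and double all weights. This is a route cover of $U$ of value $2\Lambda_s$. By Lemmas 5.1 and 6.1, we can serve $U$ at setup cost at most $(33+32\alpha)\cdot2\Lambda_s$. Assign each job to an eligible machine whose walk contains it, and shortcut the walks in the metrics $s_k$. ■

## 7 The Gap of the v0-Cut Relaxation

**Theorem 7.1** *There is an absolute constant $C$ with the following property. Suppose that a metric instance is given together with a partition of its machines into $w$ families, each of them ordered or two-speed (with its representation). Then a schedule of cost at most*

$$C\cdot\min\{w,\,1+\ln n\}\cdot\mathrm{LP}$$

*can be computed in deterministic polynomial time.*

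**Proof.** Compute the fractional cover of Lemma 3.2. Assign each job to a family whose dicycles cover it with weight at least $1/w$. After multiplying all weights by $w$, each family has a fractional cover of its jobs, and the values add up to at most $w\kappa\,\mathrm{LP}$. Theorems 5.4 and 6.2 give a schedule of cost at most $(66+64\alpha)\,w\kappa\,\mathrm{LP}$.

Alternatively, run the greedy set cover algorithm on the dicycles of the original cover. It covers $J$ at cost at most $(1+\ln n)\kappa\,\mathrm{LP}$. Join the chosen dicycles of each machine at $0$, and shortcut so that each job is visited once. Return the cheaper of the two schedules. ■

**Corollary 7.2** *For a metric instance of width $w$, a schedule of cost $O(\min\{w,\log n\})\cdot\mathrm{LP}$ can be computed in deterministic polynomial time from the costs alone.*

**Proof.** Compare the machines entrywise on $J\times J$, ordering equal machines by their index. By Dilworth's theorem this partial order splits into $w$ chains, which can be found by bipartite matching [4]. Each chain is an ordered family. ■

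**Remark 7.3** Helmberg [9] showed that, for $m\ge3$ and $n\ge3$, all facets of the one-machine polytope give facets of the m-Cost ATSP polytope. Suppose that all of them are added to the relaxation. Then the vector of each machine is a convex combination of dicycles through $0$, so a fractional cover exists at no loss. For this stronger relaxation our bound on the gap does not depend on Theorem 3.1.

The next theorem shows that Theorem 7.1 is tight. It also shows that the processing times in Theorem 6.2 cannot be replaced by a second kind of setup. The underlying set system is a binary version of the rectangle construction of Pach and Tardos [12].

**Theorem 7.4** *For every $w\ge2$ there is a symmetric metric instance of width at most $w$, with at most $4^w$ jobs, for which $\mathrm{OPT}\ge\frac{w}{16}\mathrm{LP}>0$. Its costs between jobs have the form $c_k=a_ks'+b_ks''$ for two symmetric metrics $s',s''$.*

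**Proof.** The jobs are the pairs $(u,v)$ of strings in $\{0,1\}^w$ that agree in at least $w/2$ positions. Put $\beta=8^w$. For jobs $(u,v)$ and $(\bar u,\bar v)$, let $s'=\beta^{-2i}$, where $i$ is the first position in which $u$ and $\bar u$ differ. Let $s''=\beta^{2i}$, where $i$ is the last position in which $v$ and $\bar v$ differ. If there is no such position, the distance is $0$. Both functions satisfy the ultrametric inequality.

There is a machine $k=(h,z)$ for every $h\in\{1,\dots,w\}$ and $z\in\{0,1\}^w$. Its costs are

$$c_k=\beta^{2h+1}s'+\beta^{1-2h}s''\ \text{ on }J\times J,\qquad c_k(0,j)=c_k(j,0)=\tfrac12+c_k((z,z),j).$$

The instance is metric. Machines with the same $h$ agree on $J\times J$, so the width is at most $w$.

Say that $(h,z)$ *suits* $(u,v)$ if $u$ agrees with $z$ in positions $1,\dots,h$ and $v$ agrees with $z$ in positions $h,\dots,w$. On this machine, the jobs it suits are within $2/\beta$ of each other, and they include $(z,z)$. Every other job is at distance at least $\beta$ from $(z,z)$.

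A dicycle through $0$ and all jobs suited by a machine costs at most $1+2(n+1)/\beta\le2$. Each job $(u,v)$ is suited by one machine for every $h$ with $u_h=v_h$, hence by at least $w/2$ machines. Give each machine's dicycle weight $2/w$, and put the remaining weight on its idle loop. If a job is covered with weight $\sigma>1$, shortcut it independently with probability $1-1/\sigma$, and take expectations. The result satisfies (1)–(4). Therefore $\mathrm{LP}\le4\cdot2^w$. Also $\mathrm{LP}>0$, since (2) and (4) force flow onto depot arcs.

We claim that $\mathrm{OPT}\ge w2^w/4$. A schedule in which some machine processes a job it does not suit costs at least $\beta\ge w2^w/4$. Every busy machine costs at least 1. It therefore suffices to show that fewer than $w2^w/4$ busy machines cannot suit all jobs.

For each $h$ define a permutation $\pi_h$ of $\{0,1\}^w$ as follows. Let $z'$ be $z$ with position $h$ flipped. If $(h,z)$ or $(h,z')$ is busy, then $\pi_h$ exchanges $z$ and $z'$. Otherwise it fixes both.

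Choose $v=z^0$ uniformly at random, and put $z^h=\pi_h(z^{h-1})$ and $u=z^w$. Each $z^h$ is uniformly distributed. So the expected number of flips is at most $2/2^w$ times the number of busy machines, which is less than $w/2$. Hence $(u,v)$ is a job for some choice of $v$.

If $(h,z)$ suits this job, then $u_h=v_h$ and $z=z^{h-1}=z^h$. Thus $\pi_h$ fixes $z$, and $(h,z)$ is not busy. So no busy machine suits the job. ■

Apply Theorem 7.4 with $\min\{w,\lfloor\log_4n\rfloor\}$ in place of $w$. Together with Corollary 7.2 this gives the following.

**Corollary 7.5** *Over metric instances with at most $n\ge2$ jobs and width at most $w$, the worst integrality gap of the $v0$-cut relaxation is $\Theta(\min\{w,\log n\})$.*

Finally, a stronger relaxation cannot remove the dependence on $w$ at polynomial cost.

**Proposition 7.6** *For every fixed $w\ge5$, it is NP-hard to approximate the metric m-Cost ATSP within $w/2-1$, even with $m=w$ machines and symmetric costs.*

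**Proof.** Guruswami, Sachdeva and Saket [7] proved that minimum weight vertex cover in $w$-partite $w$-uniform hypergraphs, with the partition given, is NP-hard to approximate within $w/2-1+1/(2w)-\varepsilon$ for every $\varepsilon>0$.

Take the hyperedges as jobs. The metric of machine $k$ is that of a star with center $0$ and one leaf for each vertex of the $k$-th part, at a distance of half its weight. Each job is placed at the leaf of its vertex in that part.

The leaves visited by a schedule form a vertex cover whose weight is at most the cost of the schedule. Conversely, given a vertex cover, assign each job to a machine on which its leaf belongs to the cover, and process the jobs of each leaf consecutively. This costs at most the weight of the cover. ■

We do not know whether the gap stays constant in the common generalization of Sections 5 and 6, in which the setup times are merely ordered and the processing times are ordered independently of them.
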